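# Optimal Estimation of AI-Contributed Information in Hybrid Texts: Gumbel-max Is Minimax among All Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks for large language models (LLMs) are now used to quantify how much of a document came from a model. The usual target is the proportion of watermarked tokens. Estimating it requires a surrogate model or an entropy condition at every token, and the known optimality results concern one fixed watermark. We study instead the *information* contributed by the model: the total surprisal, under the hidden prompt, of the generated tokens that survive editing. For aligned texts of length $n$ over a vocabulary of size $V$, we prove that the minimax mean squared error is

$$
(1+o(1))\,\frac{\pi^2}{6}\Big(1-\frac1V\Big)\,n,
$$

uniformly in $V$. The minimum is over all estimators and all watermarks, including biased schemes and schemes that encode the whole text jointly. It is attained by the Gumbel-max watermark and a linear estimator that uses no knowledge of the model or the prompt. We also give finite-sample confidence intervals that remain valid under arbitrary prompting and editing by a user who lacks the key. The lower bound rests on a Fisher information inequality for a memoryless channel with arbitrarily dependent input.

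## 1 Introduction

Many documents are now written partly by a person and partly by a large language model (LLM). A watermark makes the generated tokens depend on a secret key, so that a verifier holding the key can detect the model's involvement [1, 8, 16]. For a hybrid document, the more useful question is how much the model contributed.

Li et al. [19] formulated this question as the estimation of a watermark proportion $\varepsilon$ in a mixture model. Their efficient estimators need an accurate surrogate for the law of the watermarked pivotal statistics. Their model also excludes editors who choose what to change after reading the draft. Chai and Wang [4] showed that removing the surrogate is costly. Suppose every next-token probability is at most $1-\Delta$. For the Gumbel-max watermark, the best rate is then $n^{-\Theta(\sqrt\Delta)}$ from pivotal statistics and $(n\Delta^{V-1})^{-1/2}$ from the whole key.

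These slow rates come from tokens that are nearly determined by their context, and such tokens also say little about authorship. If a student asks a model to correct the spelling of an essay, every output token is generated under the watermark, yet the model supplies almost nothing. Li et al. [19] list entropy-aware measures of contribution, structured edits, and weaker reliance on the surrogate as open directions.

We address these together by crediting each surviving generated token with its surprisal. We then ask how accurately *any* watermark can measure the total. A provider could distort the text, look ahead, or use an error-correcting code to tell the verifier about the next-token distributions. We prove that, to first order, none of this improves on the worst-case risk of the Gumbel-max watermark.

### 1.1 Our Contributions

**Estimand and estimability.** Among token-level credits that add up when a token is split in two, chance-corrected surprisal is the only one that an unbiased watermark can estimate under arbitrary edits (Proposition 3.1). The green-red list and Bernoulli tournament watermarks cannot estimate surprisal consistently, even from the whole key and an unedited text (Proposition 3.2).

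**Estimators without model assumptions.** Our estimators have mean squared error at most $\pi^2n/6$ for every model and prompt. One of them admits confidence intervals under adaptive prompting, selection among drafts, insertions, deletions and rewriting (Theorems 4.1 and 4.2).

**An exact minimax constant over all watermarks.** Our main result, Theorem 4.3, is a matching lower bound over all watermarks and all estimators. It holds even when the verifier knows the prior from which the source is drawn. It also gives the sharp low-entropy risk for the proportion $\varepsilon$ when only the entropy rate is known (Corollary 4.4).

### 1.2 Related Work

The lower bounds for proportions in [4, 19] fix the watermark. Lower confidence bounds for token counts appear in [5, 14], and localization is studied in [2]. Chen [5] analyzes adaptive editors who lack the key, and observes that the rows of a Gumbel-max key remain independent given the transcript. We use that observation in Theorem 4.2.

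Xie et al. [22] define the human share of an unedited output $y$ with prompt $x$ as $1-\log p(y\mid x)/\log p(y)$. When the prompt is unknown, they estimate a lower bound using an empirically chosen threshold. For unedited text, our target is exactly their term $-\log p(y\mid x)$.

The law of the Gumbel-max pivot given the selected token is known [10]. Fu et al. [11] computed the mean and variance of the Gumbel score for use in detection, and our upper bounds build on these identities. Work on optimal watermark design has concentrated on detection [15, 21]. In particular, Lattimore [17] proves that Gumbel-max is nearly optimal for detection among model-agnostic sequential schemes with symmetric i.i.d. sources. Our lower bound concerns estimation, has the exact constant, and assumes neither sequential nor unbiased generation.

The proof adapts the van Trees argument [12]. It borrows leave-one-out posteriors from coding theory [20], the relation between posterior covariances and derivatives of estimation error [13], and a variance bound for divergences on product spaces [9]. We prove the versions that we need.

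## 2 Preliminaries

Let $\mathcal W$ be a vocabulary of size $V\ge2$. A *source* $\mathsf P$ is a law on $\mathcal W^n$, representing a model together with its prompt. For a draft $W=(W_1,\dots,W_n)$, write

$$
P_t=\mathsf P(\,\cdot\mid W_{1:t-1}),\qquad \ell_t=\log\frac1{P_t(W_t)}
$$

for the next-token prediction (NTP) distribution and the surprisal. Logarithms are natural, $H$ is Shannon entropy, and $C$ is a universal constant that may change from line to line. Put

$$
v_V=\frac{\pi^2}{6}\Big(1-\frac1V\Big).
$$

**General watermarks.** A *watermark* has two parts. The first is a random key $\zeta$ in a standard Borel space, whose law does not depend on the source. The second is a Markov kernel that produces $W$ from $(\mathsf P,\zeta)$. We require only that $\mathsf P(W)>0$ almost surely, so that surprisals are finite. The watermark is *unbiased* if $W\sim\mathsf P$ for every source.

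The key may be arbitrarily long, and the kernel may depend on $n$ and inspect the whole source. The definition thus covers token-level schemes [18] and coded schemes [6].

**The Gumbel-max watermark.** Let $U_{t,w}$ be i.i.d. uniform on $(0,1)$, which is the usual idealization of a hash function. With $\gamma$ denoting Euler's constant, set

$$
G_{t,w}=-\log(-\log U_{t,w})-\gamma,\qquad W_t=\arg\max_w\{G_{t,w}+\log P_t(w)\}.
$$

Each $G_{t,w}$ is a *centered Gumbel* variable, with mean $0$ and variance $\pi^2/6$. The following fact is classical.

**Lemma 2.1.** *Let $(E_v)_{v\in\mathcal W}$ be i.i.d. standard exponentials. Let $T=\min_vE_v/P(v)$, and let $W$ be the minimizer. Then $W\sim P$. Given $W=w$,*

$$
E_w=P(w)T,\qquad E_v=P(v)T+E_v'\quad(v\ne w),
$$

*where $T$ and the $E'_v$ are i.i.d. standard exponentials.*

Indeed, after this linear change of variables, the joint density on $\{W=w\}$ is $P(w)\exp(-T-\sum_{v\neq w}E_v')$.

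## 3 Information Estimation Methods

Section 3.1 defines the target, Section 3.2 examines when it can be estimated, and Section 3.3 gives the estimators.

### 3.1 Target Estimand

**Model 1 (aligned hybrid text).** Let $(\theta,Z)\in\{0,1\}^n\times\mathcal W^n$ have any law and be independent of $(\zeta,W)$. The final text has $X_t=W_t$ if $\theta_t=1$, and $X_t=Z_t$ otherwise. The verifier observes $(X,\zeta)$ and estimates

$$
\Psi=\sum_{t=1}^n\theta_t\ell_t .
$$

No entropy condition is imposed, and the edits need not be homogeneous. A token typed by the user and fed back to the model is represented by a point-mass $P_t$, and it contributes zero. Taking the $\theta_t$ i.i.d. $\mathrm{Ber}(\varepsilon)$ gives the mixture setting of [19]. In that case $\mathbb E\Psi=\varepsilon\sum_t\mathbb EH(P_t)$ for unbiased watermarks.

A real editor reads the draft first, so a replacement token can depend on the key through the token it replaces. The next model allows this.

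**Model 2 (arbitrary use without the key).** The key consists of independent centered Gumbel vectors $G_a$, indexed by countably many *addresses* $a$. A fixed rule gives an address to each position of a text, such as the position itself or the preceding $m$ tokens.

A session is a finite sequence of generation steps. At each step, the address and the NTP distribution are functions of the earlier outputs and of randomness $\Omega$ independent of the key. The first visit to an address in the session uses Gumbel-max. Later visits sample using $\Omega$, as in repeated context masking [8]. The decision to stop and the final text $X$ are arbitrary functions of the outputs and $\Omega$. Let $\mathcal H$ be the $\sigma$-field generated by the outputs and $\Omega$.

Let $\mathcal T$ be the set of positions of $X$ whose address has not appeared earlier in $X$. Suppose the address of $t\in\mathcal T$ was visited in the session. Let $P$ and $w$ be the NTP distribution and output at the first visit, and put $p=P(X_t)$. If $0<p<1$, define

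$$
\psi_t=\frac{\mathbf 1\{X_t=w\}-p}{1-p}\,\log\frac1p. \tag{1}
$$

In all other cases set $\psi_t=0$. The *chance-corrected* target is $\Psi^{\mathrm c}=\sum_{t\in\mathcal T}\psi_t$.

Thus a kept token earns its surprisal, and a token at an unvisited address earns nothing. A token that overrules the model earns a value in $[-1,0]$, which cancels accidental agreements on average. In Model 1, with positions as addresses and an unbiased watermark, $\Psi^{\mathrm c}-\Psi$ has mean zero.

### 3.2 Estimability

We first explain why (1) is the natural credit. Consider one draft $W$, and let the editor choose $X\in\mathcal W^n$ as any randomized function of $(\mathsf P,W)$. Put $p_t=P_t(X_t)$. A *token-level credit* awards $f(p_t)$ if $X_t=W_t$ and $g(p_t)$ otherwise. Here $f:(0,1]\to[0,\infty)$ and $g:[0,1)\to\mathbb R$, with $g(0)=0$.

**Proposition 3.1.** *Suppose that some sequence of unbiased watermarks and estimators recovers the total credit with error $o_{\mathbb P}(n)$, for every i.i.d. source and every editor. Then $f(1)=0$ and $g(p)=-pf(p)/(1-p)$ for $0<p<1$. If also $f(pq)=f(p)+f(q)$, the credit is a constant multiple of (1).*

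The last condition says that the credit for kept text is unchanged when a token is split in two. Even the target $\Psi$, however, is out of reach for some common watermarks.

**Proposition 3.2.** *Consider a watermark that generates each token from $(P_t,\zeta_t)$ by a fixed rule, with i.i.d. keys $\zeta_t$ in a finite set. Suppose the conditional token probabilities are rational functions of $P_t$. Then every estimator of $\Psi$ has worst-case mean squared error at least $cn^2$, for some $c>0$ and all large $n$. This holds even when $X=W$.*

The proposition applies to the green-red list [16] and to SynthID tournaments of any fixed depth with Bernoulli scores [8].

### 3.3 Estimation Methods

For the Gumbel-max watermark in Model 1, we use

$$
\widehat\Psi_{\mathrm{opt}}=\sum_{t=1}^n\big(G_{t,X_t}-\bar G_t\big),\qquad \bar G_t=\frac1V\sum_wG_{t,w}.
$$

In Model 2, with $a_t$ the address of position $t$ in $X$, we use

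$$
\widehat\Psi=\sum_{t\in\mathcal T}G_{a_t,X_t}.
$$

The second estimator needs only the usual pivotal statistics. Neither has a tuning parameter.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Accuracy of the Estimators

**Theorem 4.1.** *In Model 1, for every source and every law of $(\theta,Z)$,*

$$
\mathbb E(\widehat\Psi_{\mathrm{opt}}-\Psi)=0,\qquad \mathbb E(\widehat\Psi_{\mathrm{opt}}-\Psi)^2\le v_Vn .
$$

**Theorem 4.2.** *In Model 2, let $(\omega_t)_{t\in\mathcal T}$ be $\mathcal H$-measurable real weights, and put $\mathcal E=\sum_{t\in\mathcal T}\omega_t(G_{a_t,X_t}-\psi_t)$. Then*

$$
\mathbb E[\mathcal E\mid\mathcal H]=0,\qquad \mathbb E[\mathcal E^2\mid\mathcal H]\le\frac{\pi^2}{6}\|\omega\|_2^2,
$$

*and for every $x>0$,*

$$
\mathbb P\Big(|\mathcal E|>\pi\|\omega\|_2\sqrt{x/3}+\|\omega\|_\infty x\ \Big|\ \mathcal H\Big)\le2e^{-x}.
$$

Unit weights give a two-sided confidence interval for $\Psi^{\mathrm c}$. Other weights let the verifier emphasize passages that are judged important from the text alone.

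To report a share, the verifier can divide by the surprisal of $X$ under a public reference model, in the manner of [22]. For example, take 1,000 tokens with a reference surprisal of 3 nats each. The root mean squared error of the share is then below 1.4 percentage points.

### 4.2 Minimax Lower Bounds

Define

$$
R_n=\inf_{\text{watermark}}\ \inf_F\ \sup_{\mathsf P,\ \mathrm{law}(\theta,Z)}\mathbb E\big(F(X,\zeta)-\Psi\big)^2,
$$

where $F$ ranges over all measurable estimators. Define $R_n^{\mathrm c}$ in the same way, with the arbitrary editors of Section 3.2 and the target $\Psi^{\mathrm c}$. Here (1) is computed with $(P,w)=(P_t,W_t)$.

**Theorem 4.3 (main result).** *For all $n\ge2$ and $V\ge2$,*

$$
\text{(a)}\qquad v_Vn\Big(1-C\frac{\log^2n}{n^{1/7}}\Big)\le R_n\le v_Vn,
$$

$$
\text{(b)}\qquad \frac{\pi^2n}{6}\Big(1-C\frac{\log^2n}{n^{1/7}}-C\frac{\log^2V}{V}\Big)\le R_n^{\mathrm c}\le\frac{\pi^2n}{6}.
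$$

The upper bounds are Theorems 4.1 and 4.2. The lower bounds are bounds on a Bayes risk, so a perfect surrogate for the distribution of sources does not help. Under the prior, each NTP distribution is supported on two random tokens, with uniformly distributed log-odds. Each token survives with a small unknown probability $\varepsilon$.

The difficulty is that a general watermark makes the tokens arbitrarily dependent given the key, so Fisher information does not add over positions. Let $M(\varepsilon)$ measure how well the draft tokens can be predicted from the key and the *other* observed tokens. Lemma A.1 bounds the Fisher information by approximately $M+\varepsilon M'/2$. The derivative can be large near a decoding threshold, but a suitable prior on $\varepsilon$ removes it through integration by parts. Lemma A.2 then bounds $M$ in terms of the surprisal of the draft, with the sharp constant.

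### 4.3 Consequence for Watermark Proportions

Suppose that the $P_t$ are i.i.d. from an unknown law with known mean entropy $h$. Let the $\theta_t$ be i.i.d. $\mathrm{Ber}(\varepsilon)$, with $(P_t)$, $\theta$ and $Z$ independent. Let $r_n(h)$ be the minimax mean squared error for $\varepsilon$ over all unbiased watermarks and all estimators.

**Corollary 4.4.** *For fixed $V$,*

$$
\lim_{h\downarrow0}\ \limsup_{n\to\infty}\ \big|nh^2r_n(h)-v_V\big|=0,
$$

*and this limit is attained by Gumbel-max with $\widehat\varepsilon=\widehat\Psi_{\mathrm{opt}}/(nh)$.*

In this setting, one number replaces the density ratio required in [19].

## 5 Discussion

The information that a model contributes to a text can be estimated at the parametric rate without access to the model or the prompt. For aligned texts, Gumbel-max has the smallest possible worst-case risk to first order.

The results have limits. The lower bounds concern squared error, and their hardest instances are heavily edited, low-entropy texts. Coded watermarks may do better on lightly edited text. With context windows as addresses, Theorem 4.2 credits only tokens whose windows survive, as does the proportion in [19], and we do not claim minimax optimality for that target. Model 2 also assumes ideal pseudorandomness and masking across the whole session. Finally, surprisal measures information in the wording, so ideas that survive a complete paraphrase are not counted. We have not evaluated the estimators empirically.

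## Appendix A: Proofs

### A.1 Proof of Results in Section 3.2

*Proof of Proposition 3.1.* Take an i.i.d. source that gives probabilities $p$ and $1-p$ to two tokens $v$ and $v'$. Let the editor always submit $(v,\dots,v)$. The law of $(X,\zeta)$ then does not depend on $p\in[0,1]$.

By unbiasedness and the law of large numbers, the credit per token tends to $pf(p)+(1-p)g(p)$, where terms with coefficient zero are omitted. Consistency forces this limit to be the same for all $p$, and it is $0$ at $p=0$. This proves the first claim.

For the second claim, $x\mapsto f(e^{-x})$ is additive and nonnegative on $[0,\infty)$, hence linear. ∎

*Proof of Proposition 3.2.* Restrict to NTP distributions $(p,1-p)$ on two fixed tokens, with $0<p<1$. The finitely many functions $r_{w,z}(p)=\mathbb P_p(W_t=w,\zeta_t=z)$ are rational and sum to $1$. The mean surprisal is

$$
\bar\ell(p)=-r(p)\log p-(1-r(p))\log(1-p),
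$$

where $r(p)$, the probability of emitting the first token, is rational.

The function $\bar\ell$ is not rational. This is clear if $r\equiv0$. Otherwise, analytic continuation around $0$ changes it by $-2\pi ir\not\equiv0$. Hence $\bar\ell$ lies outside the span of the $r_{w,z}$. Some finitely supported signed measure therefore annihilates every $r_{w,z}$ but not $\bar\ell$.

This measure has total mass zero. Normalize its positive and negative parts to get two priors for $p$, and draw the $P_t$ i.i.d. from either one. The law of $(W,\zeta)$ is the same under both priors. However, $\Psi/n$ converges in $L^2$ to two constants that differ by some $d>0$. One of the two Bayes risks is thus at least $(d^2/4-o(1))n^2$. ∎

### A.2 Proof of Theorem 4.1

Condition on $(\theta,Z)$. Let $Q_t=P_t$ if $\theta_t=1$, and let $Q_t$ be the point mass at $Z_t$ otherwise. In both cases $X_t$ is the Gumbel-max choice for $Q_t$, and

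$$
G_{t,X_t}-\theta_t\ell_t=\max_w\{G_{t,w}+\log Q_t(w)\}=:G_t^* .
$$

Condition further on $G_1,\dots,G_{t-1}$, which fixes $Q_t$. In the notation of Lemma 2.1, $G_t^*=-\log T-\gamma$. This is a centered Gumbel variable independent of $X_t$. Hence

$$
\mathbb E[G^*_tG_{t,v}]=\sum_wQ_t(w)\operatorname{Cov}(G_t^*,G_{t,v}\mid X_t=w).
$$

For $w=v$ the covariance is $\pi^2/6$. For $w\ne v$ it is $\operatorname{Cov}(\log T,\log(Q_t(v)T+E_v'))$. This is nonnegative, because both arguments are nondecreasing in $T$ for fixed $E_v'$.

Summing over $v$ gives $\mathbb E[G_t^*\bar G_t]\ge\pi^2/(6V)$. Therefore

$$
\mathbb E(G_t^*-\bar G_t)^2\le\frac{\pi^2}{6}\Big(1-\frac2V+\frac1V\Big)=v_V .
$$

The variables $G_t^*-\bar G_t$ are martingale differences whose sum is $\widehat\Psi_{\mathrm{opt}}-\Psi$. ∎

### A.3 Proof of Theorem 4.2

Fix $\Omega$ and a possible finite sequence of outputs. These determine the visited addresses $a$, and the pair $(P_a,w_a)$ at each first visit. The event that this sequence occurs is

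$$
\bigcap_a\Big\{\arg\max_w\,[G_{a,w}+\log P_a(w)]=w_a\Big\}.
$$

This is a product event. Given $\mathcal H$, the rows $G_a$ are thus independent, and each visited row is described by Lemma 2.1. The addresses of positions in $\mathcal T$ are distinct, so the errors $e_t=G_{a_t,X_t}-\psi_t$ are conditionally independent.

If the address is unvisited, or $p=0$, or $X_t=w$, then $e_t$ is exactly centered Gumbel. In the remaining case $0<p<1$ and

$$
G_{a_t,X_t}=-\log(pT+E')-\gamma .
$$

Let $\mu$ be the mean of this variable. An unconditioned coordinate has mean zero, so Lemma 2.1 gives $p\log(1/p)+(1-p)\mu=0$. Hence $\mu=\psi_t$.

We show that $e_t$ is dominated by a centered Gumbel variable in the convex order. Write $(T,E')=Y(1-B,B)$, where $B$ is uniform on $(0,1)$ and independent of $Y=T+E'$. Then

$$
\log(pT+E')=\log Y+\log(p+(1-p)B),\qquad \log E'=\log Y+\log B .
$$

Let $A$ and $A'$ be the centered versions of $\log(p+(1-p)B)$ and $\log B$. Both $A$ and $A'-A$ are nondecreasing in $B$, and $A$ is bounded. For a convex function $\phi$ with right derivative $\phi'$, Chebyshev's association inequality gives

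$$
\mathbb E\phi(A')\ge\mathbb E\phi(A)+\mathbb E[\phi'(A)(A'-A)]\ge\mathbb E\phi(A).
$$

The convex order is preserved by real scalings and by independent sums. Given $\mathcal H$, the error $\mathcal E$ is therefore dominated by $\sum_t\omega_t\widetilde G_t$, where the $\widetilde G_t$ are i.i.d. centered Gumbel. This proves the two moment statements.

Finally, for $|s|<1$,

$$
\log\mathbb Ee^{s\widetilde G_t}=\sum_{j\ge2}\frac{s^j}{j}\sum_{i\ge1}i^{-j}\le\frac{\pi^2}{6}\cdot\frac{s^2}{2(1-|s|)}.
$$

A log-moment generating function bounded by $vs^2/(2(1-c|s|))$ for $|s|<1/c$ implies $\mathbb P(|\mathcal E|>\sqrt{2vx}+cx)\le2e^{-x}$ [3, Section 2.4]. Apply this conditionally, with $v=\pi^2\|\omega\|_2^2/6$ and $c=\|\omega\|_\infty$. ∎

### A.4 An Information Bound for Dependent Inputs

Let $(\Xi,\zeta,W)$ have an arbitrary joint law, with $W\in[k]^n$. Independently of these variables and of each other, let $\theta_t\sim\mathrm{Ber}(\varepsilon)$ and $Z_t\sim\mathrm{Unif}[k]$. Form $X$ as in Model 1. Put $\chi(w,x)=k\mathbf 1\{w=x\}-1$, so that

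$$
\mathbb P(X_t=x\mid W_t=w)=\frac{1+\varepsilon\chi(w,x)}{k}. \tag{2}
$$

For $u:[k]\to\mathbb R$, write $\|u\|^2=k^{-1}\sum_xu(x)^2$. Let $X_{-t}$ be $X$ without coordinate $t$, and define

$$
m_t(x)=\mathbb E_\varepsilon[\chi(W_t,x)\mid X_{-t},\zeta],\qquad M_t=\mathbb E_\varepsilon\|m_t\|^2,\qquad M(\varepsilon)=\sum_tM_t .
$$

The conditional law of $W_t$ given $(X_{-t},\zeta)$ is $(1+m_t)/k$. Consequently,

$$
\sum_xm_t(x)=0,\qquad -1\le m_t\le k-1,\qquad \mathbb E_\varepsilon m_t(W_t)=M_t. \tag{3}
$$

Set

$$
S_t=\frac{m_t(X_t)}{1+\varepsilon\chi(W_t,X_t)},\qquad S=\sum_tS_t .
$$

Let $\mathsf E_t$ integrate out $(\theta_t,Z_t)$ with all other variables held fixed. These operators are commuting orthogonal projections in $L^2$.

**Lemma A.1.** *For $0<\varepsilon<1$, the following hold.*

*(i) $\mathsf E_tS_t=0$.*

*(ii) $\frac{d}{d\varepsilon}\mathbb E_\varepsilon F(X,\zeta)=\mathbb E_\varepsilon[F(X,\zeta)S]$ for every bounded measurable $F$.*

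*(iii) $M$ is smooth and nondecreasing, and*

$$
\mathbb E_\varepsilon S^2\le\frac{1+k\varepsilon}{1-\varepsilon}\Big(M(\varepsilon)+\frac\varepsilon2M'(\varepsilon)\Big).
$$

By (ii), the score of $(X,\zeta)$ is $\mathbb E_\varepsilon[S\mid X,\zeta]$. So (iii) bounds the Fisher information.

*Proof.* The function $m_t$ does not depend on $(\theta_t,Z_t)$. By (2) and (3), $\mathsf E_tS_t=k^{-1}\sum_xm_t(x)=0$, which is (i).

Let $X^{t\to x}$ be $X$ with coordinate $t$ set to $x$. Differentiating the product of the kernels (2) gives

$$
\frac d{d\varepsilon}\mathbb E_\varepsilon F=\sum_t\frac1k\sum_x\mathbb E_\varepsilon\big[\chi(W_t,x)F(X^{t\to x},\zeta)\big].
$$

Since $F(X^{t\to x},\zeta)$ is a function of $(X_{-t},\zeta)$, we may replace $\chi(W_t,x)$ by $m_t(x)$. By (2), the $t$-th term then equals $\mathbb E_\varepsilon[FS_t]$. This is (ii). We prove (iii) in two steps.

**Step 1: Cross terms.** If $u$ is determined by $(X_{-t},\zeta)$, then (2) and $\chi\ge-1$ give

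$$
\mathbb E_\varepsilon\Big(\frac{u(X_t)}{1+\varepsilon\chi(W_t,X_t)}\Big)^2
=\mathbb E_\varepsilon\frac1k\sum_x\frac{u(x)^2}{1+\varepsilon\chi(W_t,x)}
\le\frac{\mathbb E_\varepsilon\|u\|^2}{1-\varepsilon}. \tag{4}
$$

In particular, $\mathbb E_\varepsilon S_t^2\le M_t/(1-\varepsilon)$.

For $s\ne t$, part (i) and commutativity show that the products $S_t\,\mathsf E_tS_s$, $S_s\,\mathsf E_sS_t$ and $(\mathsf E_tS_s)(\mathsf E_sS_t)$ all have mean zero. Hence

$$
\mathbb E_\varepsilon[S_sS_t]=\mathbb E_\varepsilon[(S_s-\mathsf E_tS_s)(S_t-\mathsf E_sS_t)].
$$

Using $xy\le(x^2+y^2)/2$ and summing over ordered pairs, we get

$$
\sum_{s\ne t}\mathbb E_\varepsilon[S_sS_t]\le\sum_{s\ne t}\mathbb E_\varepsilon(S_t-\mathsf E_sS_t)^2 .
$$

Let $\mathcal C=\sigma(\zeta,X_r:r\ne s,t)$, and define

$$
m_t^s(y)=\mathbb E_\varepsilon[\chi(W_t,y)\mid\mathcal C],\qquad \Delta_{st}=\mathbb E_\varepsilon\|m_t-m_t^s\|^2 .
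$$

The variable $m_t^s(X_t)/(1+\varepsilon\chi(W_t,X_t))$ does not depend on $(\theta_s,Z_s)$. Among such variables, $\mathsf E_sS_t$ is the closest to $S_t$ in $L^2$. Applying (4) with $u=m_t-m_t^s$ therefore gives

$$
\mathbb E_\varepsilon S^2\le\frac1{1-\varepsilon}\Big(M+\sum_{s\ne t}\Delta_{st}\Big). \tag{5}
$$

**Step 2: The derivative of $M$.** Give each position $r$ its own parameter $\varepsilon_r$. Then $M_t$ does not depend on $\varepsilon_t$. Given $\zeta$, the mean of $\|m_t\|^2$ is a finite sum of ratios of polynomials in the parameters, with bounded coefficients. The denominators are at least $k^{-n}\prod_r(1-\varepsilon_r)$. So $M_t$ is smooth on $[0,1)^n$, and we may differentiate under the expectation.

Fix $s\ne t$ and put

$$
\mu(x)=\mathbb E[\chi(W_s,x)\mid\mathcal C],\qquad \Sigma(x,y)=\operatorname{Cov}\big(\chi(W_s,x),\chi(W_t,y)\mid\mathcal C\big).
$$

The joint law of $(\mu,\Sigma,m_t^s)$ does not depend on $\varepsilon_s$. By (2) and Bayes' rule,

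$$
\mathbb P(X_s=x\mid\mathcal C)=\frac{1+\varepsilon_s\mu(x)}k,\qquad
m_t(y)=m_t^s(y)+\frac{\varepsilon_s\Sigma(X_s,y)}{1+\varepsilon_s\mu(X_s)} .
$$

Since $m_t^s=\mathbb E[m_t\mid\mathcal C]$, it follows that

$$
M_t=\mathbb E\|m_t^s\|^2+\Delta_{st},\qquad
\Delta_{st}=\mathbb E\frac1{k^2}\sum_{x,y}\frac{\varepsilon_s^2\,\Sigma(x,y)^2}{1+\varepsilon_s\mu(x)} .
$$

For $-1\le\mu\le k-1$,

$$
\varepsilon\frac{d}{d\varepsilon}\log\frac{\varepsilon^2}{1+\varepsilon\mu}=1+\frac1{1+\varepsilon\mu}\ge\frac2{1+k\varepsilon}.
$$

Thus $\varepsilon_s\,\partial M_t/\partial\varepsilon_s\ge2\Delta_{st}/(1+k\varepsilon_s)$. Set all parameters equal to $\varepsilon$ and sum over $s\neq t$ to obtain

$$
0\le\sum_{s\ne t}\Delta_{st}\le(1+k\varepsilon)\frac\varepsilon2M'(\varepsilon).
$$

Together with (5), this proves (iii). ∎

### A.5 The Least Favorable Source

Fix an integer $2\le k\le V$ and a number $L\ge1$. Identify $[k]$ with a subset of the vocabulary, and put

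$$
\kappa=\frac k{k-1},\qquad c_L=\frac{\pi^2}6-2e^{-L}>0.9 .
$$

Draw $\Xi_t=(A_t,B_t,\Lambda_t)$ i.i.d. and independently of the key. Here $(A_t,B_t)$ is a uniform ordered pair of distinct elements of $[k]$, and $\Lambda_t$ is independent and uniform on $[0,L]$. The source is the product of the distributions

$$
P_t(A_t)=\frac1{1+e^{-\Lambda_t}},\qquad P_t(B_t)=\frac{e^{-\Lambda_t}}{1+e^{-\Lambda_t}} .
$$

Apply an arbitrary watermark, and edit the draft as in Section A.4. Almost surely $W_t\in\{A_t,B_t\}$, so

$$
\ell_t=\log(1+e^{-\Lambda_t})+\Lambda_t\mathbf 1\{W_t=B_t\}\le L+1 .
$$

The mean surprisal $h=n^{-1}\sum_t\mathbb E\ell_t$ depends on the watermark but not on $\varepsilon$. It splits as $h=h_0+h_1$, where

$$
h_0=\frac1L\int_0^L\log(1+e^{-u})\,du,\qquad h_1=\frac1n\sum_t\mathbb E[\Lambda_t\mathbf 1\{W_t=B_t\}].
$$

We have $\int_0^\infty\log(1+e^{-u})\,du=\pi^2/12$ and $\log(1+e^{-u})\le e^{-u}$. Hence $h_0\ge c_L/(2L)$, and

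$$
\frac1{3L}\le h\le L+1,\qquad h^2\ge4h_0h_1\ge\frac{2c_Lh_1}L. \tag{6}
$$

The inequality $h^2\ge4h_0h_1$ is what lets the argument cover biased watermarks.

**Lemma A.2.** *For every watermark,*

$$
M(\varepsilon)\le n\Big(\frac{\kappa h^2}{c_L}+2k^{3/2}\varepsilon\Big).
$$

*Proof.* **Step 1: Little of the source reaches the verifier.** Write $\mathrm I$ for mutual information, whose basic properties we take from [7]. The $\Xi_t$ are independent of each other and of $\zeta$, and $m_t$ is a function of $(X,\zeta)$. Therefore

$$
\sum_t\mathrm I(\Xi_t;m_t)\le\mathrm I(\Xi;X,\zeta)=\mathrm I(\Xi;X\mid\zeta)\le\mathrm I(W;X\mid\zeta)\le n(k-1)\varepsilon^2 .
$$

For the last step, $\mathrm I(W;X\mid\zeta)$ is at most the mean relative entropy of $\mathrm{law}(X\mid W)$ from the uniform law. Each factor (2) has $\chi^2$-divergence $(k-1)\varepsilon^2$ from uniform.

Let $d_t$ be the total variation distance between the law of $(m_t,\Xi_t)$ and the product of its marginals. By the Pinsker and Cauchy–Schwarz inequalities,

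$$
\sum_td_t\le n\varepsilon\sqrt k. \tag{7}
$$

**Step 2: A pointwise bound.** Put $\lambda=\kappa/L$ and define

$$
\Phi(m,\Xi_t)=\max\{m(A_t),\,m(B_t)-\lambda\Lambda_t\}.
$$

Whichever of the two tokens is generated,

$$
m_t(W_t)\le\Phi(m_t,\Xi_t)+\lambda\Lambda_t\mathbf 1\{W_t=B_t\}. \tag{8}
$$

Fix a deterministic $m$ with $\sum_xm(x)=0$, and let $D=m(B_t)-m(A_t)$. Then $\mathbb Em(A_t)=0$. Also, $D$ is symmetric and $\mathbb ED^2=2\kappa\|m\|^2$. Hence

$$
\mathbb E\Phi(m,\Xi_t)=\mathbb E(D-\lambda\Lambda_t)_+\le\frac{\mathbb ED_+^2}{2\lambda L}=\frac{\|m\|^2}2 .
$$

When $m$ takes values in $[-1,k-1]$, so does $\Phi$. Comparing with the product law therefore gives $\mathbb E_\varepsilon\Phi(m_t,\Xi_t)\le M_t/2+kd_t$.

Take expectations in (8), sum over $t$, and use (3) and (7):

$$
M\le\frac M2+nk^{3/2}\varepsilon+\frac{n\kappa h_1}L .
$$

Rearranging and applying (6) completes the proof. ∎

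### A.6 Proof of Theorem 4.3

Keep the setting of Section A.5. For $0<\delta\le1$ and $0<\eta<1$, draw $\varepsilon$ independently of $(\Xi,\zeta,W)$, with $\varepsilon/\eta\sim\mathrm{Beta}(2+\delta,3)$. Let $q$ be the density of $\varepsilon$.

**Lemma A.3.** *Let $\Upsilon$ be a bounded random target such that $\mathbb E_\varepsilon\Upsilon$ is continuously differentiable on $[0,\eta]$. Put*

$$
N(\varepsilon)=\frac d{d\varepsilon}\mathbb E_\varepsilon\Upsilon-\mathbb E_\varepsilon[\Upsilon S].
$$

*Then every estimator $F(X,\zeta)$ satisfies $\mathbb E(F-\Upsilon)^2\ge(\int qN)^2/J$, where*

$$
J=\frac{1+k\eta}{1-\eta}\Big(1+\frac\delta2\Big)\,n\Big(\frac{\kappa h^2}{c_L}+2k^{3/2}\eta\Big)+\frac{40}{\delta\eta^2}.
$$

*Proof.* By truncation we may assume that $F$ is bounded. Let $U=S+q'(\varepsilon)/q(\varepsilon)$. The density $q$ vanishes at $0$ and $\eta$. Lemma A.1(ii) and integration by parts give

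$$
\mathbb E[FU]=\int(q\,\mathbb E_\varepsilon F)'=0,\qquad \mathbb E[\Upsilon U]=-\int qN .
$$

By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb EU^2\le J$. Since $\mathbb E_\varepsilon S=0$,

$$
\mathbb EU^2=\int q\,\mathbb E_\varepsilon S^2+\int\frac{q'^2}q .
$$

The last integral equals $(4+\delta)(3+\delta)(1+1/\delta)/\eta^2$, which is at most $40/(\delta\eta^2)$.

With $u=\varepsilon/\eta$, we have $\varepsilon q'/q=1+\delta-2u/(1-u)$. Integrating by parts and using $M\ge0$,

$$
\int q\Big(M+\frac\varepsilon2M'\Big)=\frac12\int(q-\varepsilon q')M\le\int q\,\frac u{1-u}\,M\le\Big(1+\frac\delta2\Big)\sup_{[0,\eta]}M .
$$

The last step uses $\mathbb E[u/(1-u)]=1+\delta/2$. Lemmas A.1(iii) and A.2 now give $\mathbb EU^2\le J$. ∎

**Choice of parameters.** Let $K$ be an integer with $3\le K\le n^{1/7}$, and take

$$
k=\min(V,K),\qquad L=\log K,\qquad\delta=1/K,\qquad\eta=K^{-5/2}.
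$$

Then $k^{3/2}\eta\le1/K$, $40/(\delta\eta^2)\le40n/K$, and $c_L=\pi^2/6-2/K$. By (6), we also have $1\le9L^2h^2$. Since $v_k=\pi^2/(6\kappa)$, it follows that

$$
J\le\frac{nh^2}{v_k}\Big(1+\frac{CL^2}K\Big),\qquad \sup_{[0,\eta]}M\le Cnh^2. \tag{9}
$$

If the value of $K$ chosen below is less than $3$, the claimed lower bound is nonpositive once $C$ is large enough. We therefore assume $K\ge3$.

**Proof of (a).** Take $K=\lfloor n^{1/7}\rfloor$ and $\Upsilon=\Psi$, so that $\mathbb E_\varepsilon\Psi=nh\varepsilon$. For $s\ne t$, the variable $\theta_s\ell_s$ does not depend on $(\theta_t,Z_t)$. By Lemma A.1(i), only diagonal terms remain in $\mathbb E_\varepsilon[\Psi S]$. Thus

$$
\mathbb E_\varepsilon[\Psi S]=\sum_t\frac{\varepsilon\,\mathbb E_\varepsilon[\ell_tm_t(W_t)]}{1+\varepsilon(k-1)}\le k\varepsilon nh ,
$$

and $N\ge nh(1-k\eta)$.

In Lemma A.3, the factor $h^2$ now cancels by (9). For every watermark and every estimator, the Bayes risk is at least $v_kn(1-CL^2/K)$. The worst-case risk is at least the Bayes risk, and $v_k\ge v_V(1-1/K)$. This proves the lower bound. The upper bound is Theorem 4.1.

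**Proof of (b).** Take $K=k=\min(V,\lfloor n^{1/7}\rfloor)$ and $\Upsilon=\Psi^{\mathrm c}$. The editor of Section A.4 is among those allowed.

Write $\psi_t=\varphi_t(X_t)$, where the function $\varphi_t$ is determined by $(\Xi_t,W_t)$. By (1), $\varphi_t(W_t)=\ell_t$, and $-1\le\varphi_t(x)\le0$ for $x\ne W_t$. The off-diagonal terms vanish as before, and (2) gives

$$
N=\sum_t\mathbb E_\varepsilon\frac1k\sum_x\varphi_t(x)\big(\chi(W_t,x)-m_t(x)\big).
$$

For $x\ne W_t$ both factors are nonpositive, so these terms can be dropped. Using (3) and $\ell_t\le L+1$,

$$
N\ge\sum_t\mathbb E_\varepsilon\Big[\ell_t\Big(1-\frac{1+m_t(W_t)}k\Big)\Big]\ge nh-\frac{L+1}k(n+M).
$$

By (6) and (9), $n+M\le CLnh$. Hence $N\ge nh(1-CL^2/K)$.

If this bound is negative, the claim is trivial. Otherwise Lemma A.3 and (9) give a Bayes risk of at least $(\pi^2n/6)(1-C\log^2K/K)$, which proves the lower bound. The upper bound is Theorem 4.2 with positions as addresses. ∎

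### A.7 Proof of Corollary 4.4

**Upper bound.** Under Gumbel-max, the variables $\theta_t\ell_t$ are i.i.d. with mean $\varepsilon h$. Theorem 4.1 and the triangle inequality give

$$
\|\widehat\Psi_{\mathrm{opt}}-nh\varepsilon\|_{L^2}\le\sqrt{nv_V}+\sqrt{n\,\mathbb E\ell_1^2}.
$$

Since $p\log^3(1/p)\le2$, we have $\mathbb E\ell_1^2\le(\mathbb E\ell_1\,\mathbb E\ell_1^3)^{1/2}\le\sqrt{2Vh}$. This tends to zero with $h$.

**Lower bound.** Use the source of Section A.5 with $k=V$. For every unbiased watermark, the mean surprisal equals $h(L)=\mathbb EH(P_1)$. This function is continuous and tends to zero as $L\to\infty$. By (6), every sufficiently small $h$ equals $h(L)$ for some $L\ge1/(3h)$.

Apply Lemma A.3 with $\Upsilon=\varepsilon$. Then $N=1$, so $r_n(h)\ge1/J$. Letting $n\to\infty$ and then $\eta,\delta\to0$ gives

$$
\liminf_{n\to\infty}nh^2r_n(h)\ge c_L/\kappa .
$$

As $h\downarrow0$ we have $L\to\infty$, and the right side tends to $v_V$. ∎
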